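\documentclass[11pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\newcommand{\head}[1]{\par\bigskip\textbf{#1}.}
\newcommand{\pf}{\par\textit{Proof}. }
\newcommand{\step}[1]{\par\textit{#1}.}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\begin{center}
{\huge On the Deterministic Context-Free Languages\\[6pt] Recognized by RNNs in Real Time}

\bigskip\bigskip
{\large Claude. Autonomous unpublished manuscript}

\bigskip\bigskip
{\large\bf ABSTRACT}
\end{center}
A recurrent neural network (RNN) with ReLU activation and arbitrary precision can store a stack. A pushdown automaton, however, may pop arbitrarily many symbols between two tokens, while an RNN takes one step. Which deterministic context-free languages survive this restriction? Let $N_L(k)$ count the classes of prefixes that can be told apart, with respect to $L$, by continuations of length at most $k$. We prove that a deterministic context-free language $L$ is recognized by a fixed one-layer ReLU RNN, with exact arithmetic, one step per token and an output tested against finitely many thresholds, if and only if $N_L(k)=2^{O(k)}$. Rational weights then suffice. The same condition characterizes the deterministic context-free languages recognized by multitape Turing machines in real time, so the classical counting obstruction is the only one for this class. Every other deterministic context-free language has $N_L(k)=2^{\Omega(k\log k)}$, and no GRU or LSTM with finite weights recognizes it in real time with a positive margin.

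\section*{Introduction}
Whether recurrent networks can process hierarchical structure depends on the precision and the time that they are allowed. Given unbounded amounts of both, they simulate Turing machines [2]. At finite precision, work has concentrated on counting [3] and on nesting of bounded depth [4]. Korsky and Berwick [1] studied the case in between, in which precision is unbounded but the network runs in \emph{real time}: it takes one step per token and must then answer.

They built ReLU networks for all intersections of a Dyck language with a regular language, and concluded from the Chomsky--Sch\"utzenberger theorem that such networks have the power of pushdown automata. That conclusion involves a relabeling of the input, which in effect supplies the parse. Without relabeling there are direct simulations of deterministic pushdown automata (DPDAs) [5], [6]. But a DPDA can make unboundedly many $\varepsilon$-moves between two tokens, and a move-by-move simulation then does not run in real time.

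The difficulty cannot always be avoided. Hartmanis and Stearns [7] observed that a real-time Turing machine can distinguish only $2^{O(k)}$ classes of prefixes within its next $k$ steps. Rosenberg [8] gave a deterministic context-free language that needs more, and Moore [9] applied counting arguments of this kind to real-time analog recognizers. Thus some deterministic context-free languages can be recognized in real time and others cannot. To our knowledge the boundary has not been determined, either for networks or for Turing machines.

We show that, for deterministic context-free languages, the counting condition is also sufficient (Theorem 1.1). The condition mentions no machine. It says that $O(k)$ bits about the past determine the next $k$ answers, and it gives no way to find or update those bits. Our theorem says that they can always be maintained with constant work per token. It follows that on this class a ReLU network with arbitrary real weights does no better than a real-time Turing machine, and that no growth rate lies strictly between $2^{O(k)}$ and $2^{\Omega(k\log k)}$. The appendix gives two nearly identical languages on opposite sides of the boundary.

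Section 1 states the theorem and proves the two implications about networks, using methods from [1], [2], [9]. The rest of the proof has three steps. Section 2 turns the counting condition into an identity for stack contents. It uses matrices of formal series as in S\'enizergues [10], limits of matrix powers in the spirit of Leung [11], and the linear hull of Bell and Smertnig [12]. Section 3 uses the identity to maintain short summaries of a growing stack, with a variant of the factorizations of Simon [13] and Colcombet [14]. Section 4 shows that any linear-time algorithm that offers such summaries can be made to run in real time. This step is related to Galil's predictability condition [15] and to global rebuilding [16]. Section 5 treats gated networks.

\section{Simple RNNs}
As in [1], a \emph{simple RNN} has a fixed initial state $h_0\in\mathbb R^d$, reads one-hot encodings $x_t$ of letters of $\Sigma$, and computes
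\begin{align*}
h_t&=\ReLU(W_xx_t+W_hh_{t-1}+b_h),\\
o_t&=W_oh_t+b_o\in\mathbb R.
\end{align*}
Arithmetic is exact. Its \emph{$S$-language} is the set of words whose final output lies in $S$.

A \emph{machine} has a deterministic finite control and finitely many stacks. It recognizes $L$ \emph{in real time} if, after each letter, it executes a bounded number of instructions and announces whether the word read so far is in $L$. These are the real-time languages of multitape Turing machines [7], [8]. All running times below refer to this model.

The \emph{$k$-future} of a word $u$ is $\{v:|v|\le k,\ uv\in L\}$. Let $N_L(k)$ be the number of distinct $k$-futures.

\head{Theorem 1.1} For every deterministic context-free language $L$, the following are equivalent.
\begin{enumerate}[(i)]
\item $L$ is the $S$-language of a simple RNN with real weights, where $S$ is a finite union of intervals and points.
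\item $L$ is the $\{0\}$-language of a simple RNN with rational weights and initial state, all of whose outputs are $0$ or $1$.
\item Some machine recognizes $L$ in real time.
\item $N_L(k)=2^{O(k)}$.
\item $\liminf_{k\to\infty}\log N_L(k)/(k\log k)=0$.
\end{enumerate}

The implications (ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(v) are trivial. The next two lemmas hold for every language.

\head{Lemma 1.2} Condition (i) implies (iv).

\pf Start the network in a variable state $h\in\mathbb R^d$. Fix a word of length at most $k$, and prescribe at each step which nodes are active. Then every preactivation is an affine function of $h$, and so is the difference between the output and any finite endpoint of $S$. Over all words and prescriptions we obtain $H=2^{O(k)}$ affine functions. Their signs at $h$ determine which words of length at most $k$ are accepted from $h$. At most $(2H+1)^d$ sign vectors occur on $\mathbb R^d$.\qed

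\head{Lemma 1.3} Condition (iii) implies (ii).

\pf Suppose that the machine executes at most $c$ instructions per letter, and put $b=3c$. Regard its stacks as padded below with blanks. Keep the top of each stack in a buffer in the finite control, and divide the rest into groups of $b$ symbols. After every third letter, restore the buffer length to $[b,2b)$ by moving at most one group in or out. The buffers then suffice for the next three letters.

Number the possible groups $0,\dots,m$, with $0$ for the blank group, and let $R=2m+1$. Encode the groups $d_1,d_2,\dots$ of a stack, from the top, by $z=\sum_i2d_iR^{-i}\in[0,1)$. Then $2d_1\le Rz<2d_1+1$. Doing nothing, pushing $i$, and popping a known group $i$ are the affine maps $z$, $(z+2i)/R$ and $Rz-2i$. For each such map $f$ use a node
$$\ReLU\big(f(z)-R(1-\chi_f)\big),$$
where $\chi_f\in\{0,1\}$ indicates that the control orders $f$. The sum of these nodes is the new value of $z$. For $1\le i\le m$ also use the nodes $\ReLU(Rz-2i+1)$ and $\ReLU(Rz-2i)$. Their difference indicates whether $d_1\ge i$.

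For the control, use one node for each tuple consisting of a control state, an input letter and a top group for every stack. It computes the conjunction of the corresponding indicators $\chi_1,\dots,\chi_j$ as $\ReLU(\chi_1+\dots+\chi_j-j+1)$. One more node, equal to $1$ only at time $0$, represents the initial control state. The indicator of any set of current control states is a sum of these nodes. This supplies both the $\chi_f$ and the output.

An operation ordered at time $t$ changes $z$ at time $t+1$, changes the reading nodes at time $t+2$, and is seen by the control at time $t+3$. Thus the control knows the top group whenever it needs it.\qed

It remains to prove (v)$\Rightarrow$(iii). In Sections 2 and 3 we fix a deterministic context-free language $L$ satisfying (v). Constants may depend on $L$.

\section{Pushdown Automata with Few Futures}
Add an endmarker $\$$ to the alphabet. We write a configuration as $qw$, where $q$ is a state and $w$ is the stack, with its top on the left.

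\head{Lemma 2.1} There is a DPDA for $L\$$, accepting by empty stack in a final state, such that every $\varepsilon$-move pops a symbol and every configuration, reachable or not, accepts either nothing or a left quotient of $L\$$.

\pf It is standard that $L\$$ is accepted by empty stack by a DPDA whose $\varepsilon$-moves only pop [10], [17]. Its reachable configurations form a regular set [18]. Take a finite automaton with transition function $\delta$, initial state $t_0$ and all states accessible, which reads $w$ from the bottom and determines the states $q$ for which $qw$ is reachable.

The new states are the pairs $(q,t)$ such that $t$ declares $q$ reachable, and those with $t=t_0$ are final. The new stack symbols are pairs $(A,t')$. In state $(q,t)$ with $(A,t')$ on top, the automaton blocks unless $t=\delta(t',A)$. Otherwise it applies the old rule and computes the new annotations from $t'$. An accepting computation exposes every symbol of the initial stack, and so verifies every annotation. Hence a configuration that accepts anything is a correctly annotated reachable configuration.\qed

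Fix this DPDA, with an additional nonfinal \emph{dead} state that has no moves. Let $Q$ be its set of states, $n=|Q|$, and let $\Gamma$ be its stack alphabet. Its configurations accept at most $N_L(k)+2$ different sets of words of length at most $k$.

Identify a language with the formal sum of its words, a series in noncommuting variables. For $w\in\Gamma^*$ let $\mu(w)$ be the matrix whose $(p,q)$ entry is the set of inputs that lead from $pw$ to $q$ with empty stack. Let $\eta$ be the column indicating the final states. By determinism, $\mu(ww')=\mu(w)\mu(w')$, and $qw$ accepts the language $(\mu(w)\eta)_q$. If an entry of $\mu(w)$ contains the empty word, then it equals $1$ and the rest of its row is zero. In that case we say that $w$ is popped \emph{silently}.

The \emph{shape} $\varphi(w)$ records which entries of $\mu(w)$ are $0$ and which are $1$. This defines a morphism to a finite monoid. For each idempotent $e\in\varphi(\Gamma^+)$ fix a word $y_e$ of shape $e$.

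\head{Lemma 2.2} There is a matrix $E_e$ that agrees with $\mu(y_e)^j$ on words of length less than $j$, for every $j$. It satisfies $E_e\mu(y)=E_e$ for every $y$ of shape $e$.

\pf Let $R_e$ be the set of states $r$ with $e_{rr}=1$. If $e_{pr}=1$, then $e^2=e$ and determinism give $r\in R_e$. A computation that pops at least $j$ copies of $y_e$ while reading fewer than $j$ letters pops one of the first $j$ copies silently. From then on it stays in one state of $R_e$ between copies and reads nothing. So the coefficients stabilize as claimed, and $E_e$ is zero outside the columns in $R_e$. The rows of $\mu(y)$ indexed by $R_e$ are those of the identity matrix.\qed

To do linear algebra with series we use the Mal'cev--Neumann theorem [19]: for a group with a two-sided invariant total order, the series with rational coefficients and well-ordered support form a division ring. Apply it to the free group on $\Sigma\cup\{\$\}$, ordered first by exponent sum and then by any invariant order. The resulting division ring $D$ contains all our series. Let $\ord x$ be the least exponent sum in the support of $x$, with $\ord 0=\infty$. Then $\ord(xy)=\ord x+\ord y$ and $\ord(x+y)\ge\min(\ord x,\ord y)$. Rows form a left vector space over $D$, and columns form a right vector space.

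For a triple $\sigma=(\alpha,e,\beta)$, with $\alpha,\beta\in\Gamma^*$ and $e$ as above, put $P_\sigma=\mu(\alpha)E_e\mu(\beta)$. For $s\in Q$, call $\sigma$ an \emph{$s$-site} if
$$\varphi(\alpha)e=\varphi(\alpha)\qquad\text{and}\qquad(P_\sigma)_{ss}\ne0.$$
This depends only on $\varphi(\alpha)$, $e$ and $\varphi(\beta)$. Let $F_\sigma$ be row $s$ of $P_\sigma-\mu(\alpha\beta)$. Informally, a site is a place where the stack can be lengthened without making it slower to pass, and $F_\sigma$ detects whether the lengthening is visible.

\head{Lemma 2.3} There is a constant $K$ with the following property. For every state $s$, all $s$-sites $\sigma_1,\dots,\sigma_K$ and every $w\in\Gamma^*$, some $t$ satisfies
$$F_{\sigma_t}P_{\sigma_{t-1}}\cdots P_{\sigma_1}\mu(w)\eta=0.$$

\pf Suppose that all $K$ values are nonzero, where $K$ is sufficiently large in terms of $n$. Write $F_t,P_t$ for $F_{\sigma_t},P_{\sigma_t}$. We will contradict (v).

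\step{Producing many visible sites} For $a<t$ let $f_{a,t}=F_tP_{t-1}\cdots P_{a+1}$, a nonzero row. For $0\le a<b<c\le K$ let $V(a,b,c)$ be the span of the $f_{a,t}$ with $b<t\le c$. By Ramsey's theorem there are $a_0<\dots<a_{2n+2}$ on whose triples $\dim V$ is constant. For $i<j<l$, the space $V(a_i,a_j,a_l)$ is contained in $V_i:=V(a_i,a_{i+1},a_{2n+2})$, and so equals it. Consequently
$$V_i=V_j\Pi_{ij}\quad(i<j\le2n),\qquad\text{where }\Pi_{ij}=P_{a_j}\cdots P_{a_i+1}.$$
One of the $n+1$ nonzero spaces $V_0,V_2,\dots,V_{2n}$, say $V_j$, lies in the sum of its predecessors in this list. For a column $X$ define
$$\nu(X)=\min\{\ord(f_{a_i,t}X): i<j,\ i\text{ even},\ a_{i+1}<t\le a_{i+2}\}.$$
Each row $f_{a_i,t}$ in this definition is a left linear combination of rows $f\Pi_{ij}$, where $f$ again ranges over the rows in the definition. Only finitely many coefficients are involved. So there is a constant $c_0\ge0$ such that, if the minimum for $X$ is attained at $(i,t)$, then
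$$\nu(\Pi_{ij}X)\le\nu(X)+c_0.$$
Note that $P_t$ is one of the factors of $\Pi_{ij}$.

Start from $X=P_{a_0}\cdots P_1\mu(w)\eta$, for which $\nu$ is finite, and take this step $m$ times. We obtain a product of $O(m)$ matrices from $\{P_1,\dots,P_K\}$, applied to $\mu(w)\eta$, with $m$ \emph{distinguished} factors. For some integer $\ell=O(m)$, each distinguished factor $P_t$ satisfies $\ord(F_tX)\le\ell$, where $X$ is the column to its right. Enlarging $\ell=O(m)$, we may also assume that the product of the factors to its left has a word of length at most $\ell$ in its $(s,s)$ entry.

\step{Producing many futures} Replace $E_e$ by $\mu(y_e)^r$ in each factor. Choose $r\in\{\ell+1,\dots,\ell+m\}$ independently in the distinguished factors, and take $r=\ell+1$ in the others. This describes $m^m$ configurations with state $s$. We claim that words of length $O(m)$ distinguish them pairwise.

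Suppose that two of them use exponents $r$ and $r+d$, with $d>0$, at a distinguished site $\sigma=(\alpha,e,\beta)$. Let $y=y_e$, let $X$ be the column to the right of this factor before the replacement, and put $Y=\mu(\beta)X$. Let $J=\{q:\mu(\alpha)_{sq}\ne0\}$. Since $\varphi(\alpha y)=\varphi(\alpha)$, the rows of $\mu(y)$ indexed by $J$ vanish outside $J$. If $(\mu(y)^d-I)Y$ had order greater than $\ell$ in every coordinate in $J$, then so would
$$\sum_{i=0}^{\ell}\mu(y)^{di}(\mu(y)^d-I)Y=(\mu(y)^{d(\ell+1)}-I)Y.$$
By Lemma 2.2 this would give $\ord(F_\sigma X)>\ell$. So there are $q\in J$ and a word $v_3$ of length at most $\ell$ on which $(\mu(y)^dY)_q$ and $Y_q$ differ.

Choose $v_1$ of length at most $\ell$ in the $(s,s)$ entry of the product to the left of the site. Choose $v_2$ of length $O(m)$ in $\mu(\alpha y^r)_{sq}$. This is possible because the entry is nonzero, and each stack symbol along a path can be popped by a word of bounded length. By Lemma 2.2, the exponents at the other sites do not affect the short words $v_1$ and $v_3$. Hence exactly one of the two configurations accepts $v_1v_2v_3$.

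Thus $N_L(O(m))+2\ge m^m$ for all $m$. Since $N_L$ is nondecreasing, this contradicts (v).\qed

We next show that a finite automaton can locate one of the zeros in Lemma 2.3.

\head{Lemma 2.4} Let the letters of a finite alphabet act linearly on the space of columns $D^d$. Let $X\in D^d$, let $V_1,\dots,V_K$ be subspaces, and let $R$ be a regular language such that $zX\in\bigcup_tV_t$ for every $z\in R$. Then there is a finite automaton that reads any $z\in R$ from right to left and names an index $t$ with $zX\in V_t$.

\pf Call a finite union of subspaces \emph{closed}. Since $D$ is infinite, a subspace contained in such a union lies in one of its members. Closed sets satisfy the descending chain condition, because passing to a smaller closed set replaces some maximal members by finitely many subspaces of lower dimension. They are preserved by finite intersections, so every set has a closure.

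Take a deterministic automaton that reads $R$ from right to left. For each state $q$ let $Y_q$ be the closure of the set of vectors $zX$ with $z$ leading to $q$. Preimages of closed sets are closed, so a letter leading from $q$ to $q'$ maps $Y_q$ into $Y_{q'}$. It therefore maps each maximal subspace of $Y_q$ into some maximal subspace of $Y_{q'}$, and we fix one choice. This gives a finite automaton that maintains $q$ together with a maximal subspace of $Y_q$ containing $zX$. When $q$ is accepting, this subspace lies in some $V_t$.\qed

\head{Theorem 2.5} There is a morphism $\psi$ from $\Gamma^*$ onto a finite monoid $M$, determining $\varphi$ and sending only the empty word to $1$, with the following property. For every state $s$, idempotent shape $e$ and $a,b,c\in M$, there is $0\le r<K$ such that
$$F_{\sigma_0}P_{\sigma_1}\cdots P_{\sigma_r}\mu(w)\eta=0$$
whenever $\psi(w)=c$ and each $\sigma_i=(\alpha_i,e,\beta_i)$ is an $s$-site with $\psi(\alpha_i)=a$ and $\psi(\beta_i)=b$.

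\pf Fix $s$. Encode the data of Lemma 2.3 as the word
$$\#\alpha_Ke_K\beta_K\cdots\#\alpha_1e_1\beta_1\#w,$$
with $\#$ and the idempotents as new letters. These words form a regular language. Let the letters act on two columns $X,X'$ and $K$ scalar registers, starting from $X=\eta$ and zeros elsewhere. A letter $A\in\Gamma$ multiplies both columns by $\mu(A)$. A letter $e$ sends $(X,X')$ to $(E_eX,(E_e-I)X)$. The letter $\#$ shifts $X'_s$ into the registers and discards the oldest one. At the end the registers hold the $K$ values in Lemma 2.3. By Lemma 2.4, a finite automaton names one that vanishes.

Let $\psi(w)$ record $\varphi(w)$, whether $w$ is empty, and the action of $w$ on the states of these automata for all $s$. If all $K$ sites have the data $(a,e,b)$ and $\psi(w)=c$, the named index $t$ depends only on $s,a,e,b,c$. Put $r=t-1$. Given $\sigma_0,\dots,\sigma_r$, place $K-t$ further copies of $\sigma_0$ to their left. The named value is then the one in the statement.\qed

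\section{Summarizing a Stack}
Call $\psi(w)$ the \emph{type} of $w$. Write $w\approx_kw'$ if, for all $p\in Q$ and $x\in\Gamma^*$, the configurations $pwx$ and $pw'x$ accept the same words of length at most $k$. This is a congruence on $\Gamma^*$, since multiplying by a matrix $\mu(z)$ cannot lower the least order of the entries of a column. A \emph{$k$-summary} of $w$ is a word $w'\approx_kw$ of length $O(k)$. Throughout, $k\ge1$ is given in unary.

A \emph{chain} is a word $u_m\cdots u_1$ divided into nonempty \emph{blocks}, whose types $h_j=\psi(u_j)$ satisfy
$$h_ih_j=h_j\qquad\text{for all }i,j.$$
Thus a product of blocks has the type of its lowest block. A \emph{piece} is a letter or a chain.

\head{Lemma 3.1} As letters are pushed onto a stack, we can keep it divided into boundedly many pieces. Each pushed letter begins as a piece. The only other operations copy consecutive pieces into one block, which either becomes a new chain or is put on top of the chain just below it. The operations are chosen by a finite control, and each letter is copied a bounded number of times.

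\pf Number the pieces $\pi_1,\pi_2,\dots$ from the bottom. When there are sufficiently many, Ramsey's theorem gives $j\ge i+2$ such that $\pi_i$ and $\pi_j$ have the same type $h$ and $g=\psi(\pi_{j-1}\cdots\pi_i)$ is idempotent.

If $\pi_i$ is a chain and $hg=h$, put the block $\pi_j\cdots\pi_{i+1}$ on top of it. The type $z$ of this block satisfies $zh=h$ and $hz=z$. Any two such types satisfy $zz'=zhz'=z'$, so the result is a chain, again of type $h$. Otherwise make $\pi_{j-1}\cdots\pi_i$ a chain with one block. If $\pi_i$ was a chain, then $Mg\subsetneq Mh$, since $h\in Mg$ would give $hg=h$.

Either operation lowers the number of pieces. The index of the piece containing a given letter never increases. Whenever the letter is copied, that index decreases, or its piece becomes a chain for the first time, or the left ideal generated by the type of its piece shrinks. This happens boundedly often.\qed

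By recording the operations with brackets, we obtain in linear time a decomposition of any word with bounded nesting depth. In it, every block is a product of boundedly many pieces.

\head{Lemma 3.2} If a chain has more than $k+1$ blocks, then replacing everything below its top $k+1$ blocks by any word of type $h_1$ preserves its $\approx_k$-class.

\pf Suppose that a block $u$ is popped silently from $p$ to $q$, and let $u'$ be any block. As $u'u$ has the type of $u$, the state $p$ pops $u'$ silently. As $uu'$ has the type of $u'$, it follows that $q$ pops $u'$ silently. So a computation that passes $k+1$ blocks while reading at most $k$ letters pops the rest of the chain silently. A word of the same type has the same effect.\qed

We now shorten the blocks themselves. Suppose that $j<m$ and $u_j=xyy'y''x'$, where $y,y',y''$ are nonempty and have the same idempotent type $g$. A \emph{deletion} removes $y'$. It preserves the type of the block, and its \emph{class} is
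$$\big(h_{j+1}\psi(xy),\ g,\ \psi(y''x')\big)\in M^3.$$
A factor $f$ of $u_j$ \emph{carries} a class $C$ if some word of the same type, substituted for $f$, would contain the three words $yy'y''$ of a deletion of class $C$. This depends only on $h_{j+1}$ and the types of $f$ and of the two sides of $f$ in $u_j$. If $f$ carries $C$, so does every larger factor of $u_j$.

For each $C$, scan $u_j$ from the top, repeatedly cutting off the shortest factor that carries $C$. Call these factors the \emph{$C$-witnesses}, let $n_C(j)$ be their number, and mark the last letter of each with $C$. For a set $Z$ of classes, a \emph{gap} is a maximal factor of $u_j$ with no mark from $Z$. No gap carries a class in $Z$.

The \emph{$Z$-reduction} of $u_j$ is obtained by performing deletions inside each gap until none is possible. None of these deletions has its class in $Z$. For $C\in Z$, every gap lies inside or outside each $C$-witness, so these witnesses continue to carry $C$ throughout. By Ramsey's theorem, a word that admits no deletion has bounded length. Hence the reduction has length
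\begin{equation}\label{length}
O\Big(1+\sum_{C\in Z}n_C(j)\Big).
\end{equation}
Given $h_{j+1}$, the marks and all the reductions can be computed in boundedly many finite-state passes over $u_j$.

Set $B=2n+2K+6$. The next lemma says that a deletion is harmless when its class is well represented both above and below it.

\head{Lemma 3.3} Let $Z_1,\dots,Z_{m-1}$ be sets of classes such that, whenever $C\notin Z_j$,
$$\sum_{i>j,\ C\in Z_i}\min(n_C(i),k)\ge Bk\qquad\text{and}\qquad\sum_{i<j,\ C\in Z_i}\min(n_C(i),k)\ge Bk.$$
Then replacing any of the blocks $u_j$ by their $Z_j$-reductions preserves the $\approx_k$-class of the chain.

\pf Perform the deletions one at a time. Consider one of class $C=(a,g,b)$ in block $j$, and let $u_m,\dots,u_1$ now denote the current blocks, with $u_j=xyy'y''x'$. Let $e$ be the shape determined by $g$. On each side of $u_j$ we can select at least $Bk$ disjoint factors carrying $C$, with at most $k$ in any block.

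Fix a state, a word $w_0$ below the chain, and an input $v$ with $|v|\le k$. Compare the computations on $v$ before and after the deletion. A computation \emph{touches} a factor if it reads a letter or halts after exposing the factor and before completing its removal. Together the two computations touch at most $2(k+1)\le4k$ selected factors. So on each side at least $B-4$ blocks contain an untouched one.

In each computation an untouched factor is popped silently or is never reached. We can therefore replace it by any word of the same shape without changing either outcome. In particular, we can replace it by a word exhibiting a deletion of class $C$, and insert $y_e^{k+1}$ after the first of the three words of that deletion. On inputs of length at most $k$, the insertion has the same effect as the matrix $E_e$. We call this \emph{expanding} the factor.

If the computations do not reach $u_j$, they coincide. Suppose that they do. At least $2n+1$ blocks above $u_{j+1}$ contain an untouched factor. Three of them are left in the same state $s$. Let $u_{i'}$ and $u_i$ be the highest and lowest of these, so that $i'\ge i+2$ and $i\ge j+2$. Expanding a factor of $u_i$ turns the matrix of $u_{i'-1}\cdots u_i$ into $\mu(\alpha)E_e\mu(\beta)$, where $\psi(\alpha)=a$ and $\psi(\beta)=b$ by the chain property. The computation shows that its $(s,s)$ entry is nonzero. Also $ag=a$. Hence every triple with the data $(a,e,b)$ is an $s$-site.

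Take $r<K$ from Theorem 2.5 for $s,a,e,b$ and $c=h_1\psi(w_0)$. Below $u_j$, choose blocks with untouched factors whose indices $j>i_1>\dots>i_r\ge2$ successively differ by at least $2$. Expand one factor in each. Cutting just below $u_j,u_{i_1},\dots,u_{i_r}$, we see that the language accepted from $s$ after the removal of $u_i$ becomes coordinate $s$ of
$$\mu(\alpha_0\beta_0)P_{\sigma_1}\cdots P_{\sigma_r}\mu(w)\eta.$$
Here each $\sigma_l$ has the data $(a,e,b)$, $\psi(w)=c$, and $\alpha_0=u_{i-1}\cdots u_{j+1}xy$ has type $a$. The word $\beta_0$ is $y'y''x'$ before the deletion and $y''x'$ after it, and has type $b$ in both cases.

By Theorem 2.5, inserting $E_e$ between $\alpha_0$ and $\beta_0$ changes neither of the two languages. After this insertion they are equal, because $E_e\mu(y')=E_e$. So the two computations have the same outcome.\qed

\head{Lemma 3.4} A $k$-summary of any word $w$ can be computed in time $O(|w|+k)$.

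\pf Use induction on the depth of the decomposition following Lemma 3.1. It suffices to treat a chain. Put $C$ in $Z_j$ if the sum of $\min(n_C(i),k)$ over $i>j$, or over $i<j$, is less than $Bk$. These sets are found in linear time with unary counters. They satisfy the hypothesis of Lemma 3.3, and for each $C$
$$\sum_{j:\ C\in Z_j}\min(n_C(j),k)\le2(B+1)k.$$
Call block $j$ \emph{exceptional} if $j=m$ or if $n_C(j)\ge k$ for some $C\in Z_j$. There are boundedly many exceptional blocks. Reduce all other blocks, and then apply Lemma 3.2 with a shortest replacement word. By \eqref{length}, only $O(k)$ letters remain outside the exceptional blocks. Finally, summarize the pieces of the remaining exceptional blocks by induction. The total number of recursive calls is bounded.\qed

We must now produce summaries without reading the whole stack. A \emph{table of size $t$} for $w$ lists $k$-summaries of $w$ for the powers of two $k\le t$, smallest first. We pass every entry through Lemma 3.4, so that all entries obey one fixed bound $O(k)$. The table has length $O(t)$, and it can be computed from its largest entry in time $O(t)$ by repeatedly halving $k$.

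\head{Lemma 3.5} A machine can receive the blocks of a chain from the bottom up, in total time linear in the length received, so that between blocks it can produce a $k$-summary of the chain in time $O(k)$ for any $k$, leaving its memory unchanged.

\pf We may round $k$ up to a power of two. Write $U_j=u_j\cdots u_1$. Call $j$ the \emph{$(C,k)$-checkpoint} if it is the least index with
$$\sum_{i\le j}\min(n_C(i),k)\ge Bk.$$
Let $\kappa(j)$ be the largest power of two $k$ for which $j$ is a $(C,k)$-checkpoint for some $C$, and $0$ if there is none.

\step{Memory} After $m$ blocks we store $u_m$, and a table of size $|u_m|$ for $U_m$. For each set $Z$ of classes we also store a stack with one record for each $j<m$. The record holds a table for $U_j$ of size
$$t_Z(j)=\kappa(j)+\sum_{C\in Z}n_C(j),$$
followed by the $Z$-reduction of $u_j$ with its marks. It has length $O(1+t_Z(j))$.

\step{Queries} If $|u_m|\ge k$, use the table for $U_m$. Otherwise print $u_m$, let $Z$ be the set of all classes, and visit the records $j=m-1,m-2,\dots$ as follows.
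\begin{itemize}
\item If $t_Z(j)\ge k$, print the stored $k$-summary of $U_j$ and stop.
\item Otherwise print the $Z$-reduction of $u_j$. Add $n_C(j)$ to a tally for each $C\in Z$, and remove from $Z$ every class whose tally has reached $Bk$.
\end{itemize}
Stop also when no blocks remain, or when $k+1$ blocks have been printed. In the latter case finish as in Lemma 3.2. The stacks for all subsets of the current $Z$ are advanced together, and are restored at the end.

Each tally stays below $(B+1)k$. The values $\kappa(j)$ of the reduced blocks are less than $k$, so they sum to $O(k)$, each pair of a class and a power of two contributing at most once. The query therefore takes time $O(k)$.

For correctness, let $Z_j$ be the set used to reduce block $j$, and the set of all classes if block $j$ is not reduced. Suppose that $C\notin Z_j$. Its tally gives the first inequality of Lemma 3.3, since all its terms are less than $k$. It also shows that the $(C,k)$-checkpoint $j^*$ exists. The query cannot pass $j^*$, because $\kappa(j^*)\ge k$. So $j^*<j$, and none of $u_{j^*},\dots,u_1$ is reduced. This gives the second inequality.

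\step{Updates} When $u_{m+1}$ arrives, compute the marks and reductions of $u_m$, and $\kappa(m)$. Query the existing structure to build the tables for $U_m$. To build the new table for $U_{m+1}$, apply Lemma 3.4 to $u_{m+1}$ followed by a summary of $U_m$. This takes time $O(|u_m|+|u_{m+1}|+\kappa(m))$, apart from finding $\kappa(m)$. If $\ell$ letters have been received, every $(C,k)$-checkpoint has $k\le\ell$, so $\sum_j\kappa(j)=O(\ell)$.

It remains to find the checkpoints. Since $\min(n_C(i),k)/k$ is nonincreasing in $k$, those of a class $C$ occur in increasing order of $k$. Keep the running sum for the least $k$ whose checkpoint has not occurred, and a list of the nonzero $n_C(i)$ in binary. When the sum reaches $Bk$, double $k$ and recompute it, repeating if necessary. At such a moment the sum is at most $(B+1)k$. So at most $B+1$ entries of the list are at least $k$, the others total $O(k)$, and recomputing takes time $O(k+\log\ell)$. Over all powers of two this is $O(\ell)$.\qed

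\head{Theorem 3.6} A machine can receive pushes of stack symbols, spending total time $O(\ell)$ on the first $\ell$ of them, so that between pushes it can produce a $k$-summary of the stack in time $O(k)$ for any $k$, leaving its memory unchanged.

\pf Maintain the pieces of Lemma 3.1, each on its own stacks. For each chain keep its text and the structure of Lemma 3.5. Every letter enters boundedly many chains, and erasing a discarded structure costs no more than building it, up to a constant factor. To answer a query, concatenate summaries of the pieces.\qed

\section{From Linear Time to Real Time}
Two problems remain. A single push in Theorem 3.6 can be expensive, and the DPDA could pop and repeat that push many times. Also, a single token can still cause many $\varepsilon$-moves. One general theorem solves both.

Let $\Delta$ be a finite alphabet. Let $\equiv_0,\equiv_1,\dots$ be successively finer equivalence relations on $\Delta^*$ such that
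$$x\equiv_{k+1}x'\quad\Longrightarrow\quad xa\equiv_kx'a\qquad(a\in\Delta).$$
A \emph{summarizer} is a machine that reads a word letter by letter. Between letters, on a query $k\ge1$, it prints in time $O(k)$ a word that is $\equiv_k$-equivalent to the word read, and leaves its memory unchanged. It is \emph{amortized} if it processes the first $\ell$ letters in total time $O(\ell)$. It is \emph{prompt} if it processes each letter in time $O(1)$.

\head{Theorem 4.1} If there is an amortized summarizer, then there is a prompt one.

\pf Let $\mathcal A$ be the amortized summarizer. While it is busy, we let smaller instances of $\mathcal A$, initialized with summaries, stand in for it. They may need stand-ins of their own.

A tape with several heads can be simulated in real time by tapes with one head each [20]. So we may use queues with constant-time operations. A \emph{tick} is one instruction or queue operation, together with a bounded amount of bookkeeping. The new machine runs for $\tau$ ticks after each letter, where $\tau$ and another constant $\theta$ are chosen below.

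\step{Frames} A \emph{frame} consists of three copies of $\mathcal A$ and two queues, its inbox and its outbox. To \emph{update} a frame is to feed the first letter of its inbox to the three copies in turn, and then remove that letter. The \emph{live} frames form a list $G_0,\dots,G_d$, each the \emph{child} of the previous one. Initially there is only $G_0$.

An arriving letter is appended to both queues of the last live frame. A frame \emph{fetches} a letter by removing it from its child's outbox and appending it to both of its own queues. Take a copy of $\mathcal A$ in $G_i$ that is not in the middle of an update. Its \emph{backlog} consists of the inbox letters that it has not read, followed by the outboxes of $G_{i+1},\dots,G_d$. The \emph{word of $G_i$} is the word read by this copy, followed by its backlog. The word of $G_0$ is the actual input.

\step{Jobs} Each arriving letter starts a \emph{job} of the frame $G$ that receives it. The machine always runs the most recently started unfinished job, and idles if there is none. A job proceeds in rounds $T=1,2,4,\dots$, each with two phases.
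\begin{enumerate}[(a)]
\item Put the query $3T$ to a copy in $G$ that is not in the middle of an update. Create a frame labeled $T$, in unary. Feed its three copies the answer, and then the backlog of the queried copy, with $G$ fetching as needed. At the tick when no letter remains to be fed, the new frame, with empty queues, becomes the child of $G$. Then erase the previous child, if any.
\item Fetch and update for at most $\theta T$ ticks. If at some tick the inbox of $G$ and the outbox of its child are both empty, the rounds end and the child ceases to be live. The job then finishes by erasing that child.
\end{enumerate}

\step{Memory} Use four groups of stacks, two for frames at even positions of the list and two for frames at odd positions. A new frame is placed, above separators, on a group of the correct parity that does not hold the present child. It records its status and the group of its parent. The local variables of jobs are kept on further stacks. A job erases everything that it creates before an older job resumes. Hence a running job finds the frames that it uses on top of their groups, and the last live frame is on top of its group. Finitely many stacks thus suffice, and changing jobs takes bounded time.

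\step{Timing} We claim that
\begin{itemize}
\item[$(*)$] from the start of a job to the end of its round $T$, at most $T$ letters arrive, counting the one that started it.
\end{itemize}
In particular, the first child is in place before another letter arrives.

Consider an initial period during which $(*)$ holds. A frame labeled $T$ receives an answer of length $O(T)$ and at most $2T$ further letters in its life. Define the \emph{work} $W$ of a job to be one more than the number of ticks it has spent in phase (b). Because $\mathcal A$ is amortized, there is a constant $c\ge1$, independent of $\theta$ and $\tau$, with the following properties. Phase (a) of round $T$ uses at most $cT$ ticks of the job. So does a final erasure after round $T$. Finally, the jobs of a frame labeled $T$ have total work at most $cT$.

Define the \emph{cost} of a job, finished or not, to be its own ticks plus the costs of all jobs of the frames that it created. Set $\gamma=3c+1$ and $\theta=2\gamma+2$. We show by induction on the nesting of frames that the cost is at most $\gamma W$. If the job has not gone beyond round $1$, its child has no jobs, and the cost is at most $W+2c\le\gamma W$. If its latest round is $T\ge2$, then $W\ge\theta T/2=(\gamma+1)T$, and the cost is at most
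$$W+3cT+2\gamma cT\le W+3cW=\gamma W.$$
It follows that at most $2(c+\theta+\gamma c)T$ ticks elapse from the start of a job to any moment of its round $T$. Choose $\tau>4(c+\theta+\gamma c)$. Then fewer than $T/2$ further letters arrive in that time. So $(*)$ has no first violation.

\step{Queries} Let $T_i$ be the label of $G_i$, with $T_0=\infty$. The words of $G_{i-1}$ and $G_i$ have the forms $xz$ and $x'z$, with $x\equiv_{3T_i}x'$ and $|z|\le2T_i$. They are therefore $\equiv_{T_i}$-equivalent. Also $T_{i+1}\le T_i$, because a round $T\ge2$ of a job of $G_i$ requires work $\theta T/2\le cT_i$.

On a query $k$, find the largest $i$ with $T_i\ge k$, by going up the list from $G_d$ and moving the frames in the way to scratch stacks. The word of $G_i$ is $\equiv_k$-equivalent to the input. If $i=d$, this frame is already exposed and has no backlog. Otherwise its current job is in round $T_{i+1}$ or $2T_{i+1}$, which is less than $2k$. That job began $O(k)$ ticks ago, when $G_i$ was exposed. Everything that we move was written since then, so the search takes time $O(k)$.

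Of the three copies in $G_i$, at least one is neither being updated nor answering a query. Collect its backlog $z$, which has at most $2k$ letters. Put the query $k+|z|$ to it, print the answer followed by $z$, and restore the memory. This takes time $O(k)$.\qed

We can now finish the proof of the main theorem.

\head{Proof of Theorem 1.1} By Section 1, only (v)$\Rightarrow$(iii) remains. Theorem 3.6 gives an amortized summarizer for stack words, read from the bottom, under the relations $\approx_k$. By Theorem 4.1 there is a prompt one. Record on an extra stack the boundedly many changes made by each push, so that a pop can undo them. We now have a stack that supports pushes and pops in constant time and yields $k$-summaries in time $O(k)$.

Use this stack to run the DPDA of Lemma 2.1 on the enlarged alphabet $\Delta=\Gamma\sqcup Q\sqcup\Sigma$. In an initial \emph{loading} phase, letters of $\Gamma$ are pushed. The first letter from $Q$ sets the state and starts the \emph{running} phase, in which letters of $\Sigma$ are processed by the DPDA. If it cannot read a letter, it enters the dead state. Letters inappropriate to the current phase are ignored.

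Declare $x\equiv_kx'$ if both words end in the loading phase with $\approx_k$-equivalent stacks, or both end in the running phase with configurations that accept the same words of length at most $k$. These relations have the properties required in this section. The first $\ell$ letters cause $O(\ell)$ stack operations, since $\varepsilon$-moves only pop. A query is answered by printing a summary of the stack from the bottom up, followed by the state if there is one. So this machine is an amortized summarizer.

Apply Theorem 4.1 again, and load the initial configuration. After each input letter, put the query $1$. The answer is one of finitely many configurations, and it accepts $\$$ exactly when the input so far is in $L$. This recognizes $L$ in real time.\qed

\head{Corollary 4.2} Every deterministic context-free language satisfies either $N_L(k)=2^{O(k)}$ or $N_L(k)=2^{\Omega(k\log k)}$.

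\pf This is the implication (v)$\Rightarrow$(iv).\qed

\head{Discussion 4.3} The proof of Lemma 1.2 also applies with any fixed number of ReLU layers, or of network steps per token. Within the deterministic context-free languages, neither of these adds any power, and neither do irrational weights. The relabeled languages of [1] are accepted by DPDAs without $\varepsilon$-moves, so they satisfy (iv), in agreement with the construction given there.

\section{Gated RNNs}
Say that a recurrent network recognizes $L$ \emph{with a margin} if, for some $\delta>0$, every state reached on a word in $L$ is at distance at least $\delta$ from every state reached on a word outside $L$. This holds, for example, if a Lipschitz output function separates the two kinds of words by a fixed gap. We use the standard GRU and LSTM, with sigmoid gates, hyperbolic tangent activations and no peephole connections, taking one step per token in exact arithmetic.

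\head{Theorem 5.1} Suppose that a GRU or LSTM with finite real weights recognizes a deterministic context-free language $L$ with a margin. Then $L$ satisfies all the conditions of Theorem 1.1. In particular, a simple RNN with rational weights recognizes $L$.

\pf The states stay in a bounded invariant box. For a GRU, each new coordinate is a convex combination of the old one and a number in $[-1,1]$. For an LSTM, the hidden vector is bounded, so the forget gates are bounded away from $1$, and so the cells are bounded. The updates are smooth, and therefore $\lambda$-Lipschitz on this box for some $\lambda\ge1$. Two prefixes whose states are closer than $\delta\lambda^{-k}$ have the same $k$-future. The box is covered by $2^{O(k)}$ sets of smaller diameter, which gives (iv).\qed

\head{Discussion 5.2} Korsky and Berwick [1] suggested that GRUs with finite weights may have the power of pushdown automata. For input that is not relabeled, and acceptance with a margin, this fails already for the language in Appendix A.1. We do not claim a converse of Theorem 5.1.

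\section{Suggestions for Further Research}
Our proof uses Ramsey's theorem and a descending chain condition, and it gives no useful bound on the number of hidden nodes. It also does not decide, from a given DPDA, which side of Corollary 4.2 its language lies on. The pattern excluded by Lemma 2.3 is a natural starting point for both questions.

A second direction is to treat nondeterministic context-free languages. Determinism is essential in Lemma 3.3, where a short input can touch only a few places in the stack. A nondeterministic automaton can inspect many places at once, so a different argument, and possibly a different criterion, would be needed.

\section*{A.1. A Language That Cannot Be Recognized}
Consider words $wc^jd^i$, where $w\in\{a,b\}^*$ contains at least $j\ge1$ copies of $b$. Let $L_1$ consist of those in which $i$ is the length of the maximal run of $a$'s immediately before the $j$th last $b$. This is a variant of Rosenberg's example [8]. A DPDA pushes $w$, pops through one $b$ for each $c$, and then matches the $d$'s against the exposed run.

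The prefixes $a^{i_k}b\cdots a^{i_1}b$, with $i_1,\dots,i_k\in\{1,\dots,k\}$, are distinguished by the continuations $c^jd^{i_j}$. So $N_{L_1}(2k)\ge k^k$, and none of the networks in Theorems 1.1 and 5.1 recognizes $L_1$.

\section*{A.2. A Language That Can Be Recognized}
Define $L_2$ in the same way, except that $i$ is the number of \emph{all} $a$'s before the $j$th last $b$. The natural DPDA now skips unboundedly many $a$'s while reading $c$'s, and unboundedly many $b$'s while reading $d$'s.

For $w\in\{a,b\}^*$, let $i_0$ be its number of $a$'s. Let $i_j$ be the number of $a$'s before its $j$th last $b$, or $-1$ if there is no such $b$. The $k$-future of $w$ is determined by $i_0,\dots,i_k$, each capped at $k+1$. This sequence is nonincreasing, so it has at most $2^{2k+3}$ possible values. The same count applies to prefixes $wc^j$, and the future of a prefix $wc^jd^i$ is determined by one number. Hence $N_{L_2}(k)=O(4^k)$, and Theorem 1.1 gives a simple RNN that recognizes $L_2$ in real time.

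\section*{References}
\begin{enumerate}[{[1]}]
\item S. A. Korsky and R. C. Berwick. On the computational power of RNNs. arXiv:1906.06349, 2019.
\item H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. Syst. Sci.} 50, 1995.
\item G. Weiss, Y. Goldberg and E. Yahav. On the practical computational power of finite precision RNNs for language recognition. arXiv:1805.04908, 2018.
\item J. Hewitt, M. Hahn, S. Ganguli, P. Liang and C. D. Manning. RNNs can generate bounded hierarchical languages with optimal memory. arXiv:2010.07515, 2020.
\item S. Bhattamishra, K. Ahuja and N. Goyal. On the practical ability of recurrent neural networks to recognize hierarchical languages. arXiv:2011.03965, 2020.
\item J. \v S\'\i ma. Analog neuron hierarchy. \emph{Neural Networks} 128, 2020.
\item J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. \emph{Trans. Amer. Math. Soc.} 117, 1965.
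\item A. L. Rosenberg. Real-time definable languages. \emph{J. ACM} 14, 1967.
\item C. Moore. Dynamical recognizers: real-time language recognition by analog computers. \emph{Theoret. Comput. Sci.} 201, 1998.
\item G. S\'enizergues. $L(A)=L(B)$? Decidability results from complete formal systems. \emph{Theoret. Comput. Sci.} 251, 2001.
\item H. Leung. On the topological structure of a finitely generated semigroup of matrices. \emph{Semigroup Forum} 37, 1988.
\item J. Bell and D. Smertnig. Noncommutative rational P\'olya series. \emph{Selecta Math.} 27, 2021.
\item I. Simon. Factorization forests of finite height. \emph{Theoret. Comput. Sci.} 72, 1990.
\item T. Colcombet. A combinatorial theorem for trees. In \emph{Proc. ICALP}, 2007.
\item Z. Galil. String matching in real time. \emph{J. ACM} 28, 1981.
\item M. H. Overmars. \emph{The Design of Dynamic Data Structures}. Springer, 1983.
\item M. A. Harrison. \emph{Introduction to Formal Language Theory}. Addison-Wesley, 1978.
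\item J. R. B\"uchi. Regular canonical systems. \emph{Arch. Math. Logik Grundlagenforsch.} 6, 1964.
\item B. H. Neumann. On ordered division rings. \emph{Trans. Amer. Math. Soc.} 66, 1949.
\item P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Real-time simulation of multihead tape units. \emph{J. ACM} 19, 1972.
\end{enumerate}
\end{document}
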